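\documentclass[11pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[left=2.2cm,right=2.2cm,top=2cm,bottom=2cm]{geometry}
\usepackage{hyperref}

\newcommand{\D}{{\mathop{}\!\mathrm{d}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}[defn]{Remark}
\newtheorem{prop}[defn]{Proposition}
\newtheorem{lem}[defn]{Lemma}

\title[C-Convex Duality without First Moments]{C-Convex Duality for Martingale Optimal Transport without First Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
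The multi-marginal c-convex duality of \cite{sester} relies on finite first moments. We study how far it extends without them, for nonnegative lower semi-continuous costs and marginals on the line that admit a local martingale coupling. The duality holds for all such marginals if the cost is bounded or has a sublinear modulus of continuity, but it can fail for Lipschitz costs. For atomless marginals, it holds for all costs with finite primal value if and only if the marginals satisfy an explicit tail condition. The proofs rest on a description of the closure of the set of local martingale couplings: each non-integrable tail removes one half of the martingale constraint.
\end{abstract}

\maketitle

\section{Introduction}
Let $\mu_1,\dots,\mu_n$, $n\geq 2$, be Borel probability measures on $\R$, let $\Pi$ be the set of their couplings, and let $c:\R^n\to[0,\infty]$ be Borel. We write $S_1,\dots,S_n$ for the coordinates on $\R^n$ and $\cF_i:=\sigma(S_1,\dots,S_i)$. The \emph{martingale optimal transport (MOT)} problem asks for the value
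\begin{equation}\label{eq_primal}
P(c):=\inf_{\Q\in\cM}\E_\Q[c],
\end{equation}
where\footnote{Conditional expectations are integrals with respect to regular conditional laws.}
\[
\cM:=\Big\{\Q\in\Pi~\Big|~\E_\Q\big[|S_{i+1}|\,\big|\,\cF_i\big]<\infty\text{ and }\E_\Q[S_{i+1}\,|\,\cF_i]=S_i\text{ a.s. for }i=1,\dots,n-1\Big\}.
\]
For marginals with finite first moments, this is the usual set of martingale couplings. In general it consists of the laws of generalized martingales, which in discrete time are the same as local martingales, see \cite{js}.

The duality theory of \eqref{eq_primal} has been developed for integrable marginals, compare \cite{bhp,blo,bnt,nst}. Integrability makes $\cM$ compact, and it gives the gains of bounded trading strategies mean zero. The c-convex dual of \cite{sester}, however, contains no trading gains and can be written down for arbitrary marginals. In this paper we ask when it still computes $P(c)$. We find the exact threshold for the modulus of continuity of the cost and, among atomless marginals, the exact class for which no restriction on the growth of the cost is needed.

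\subsection{The duality result for integrable marginals}

Throughout, elements of $L^1(\mu_i)$ are real-valued Borel functions.

\begin{defn}[C-convex dual]
The biconjugate $f^{**}$ of $f:\R\to[-\infty,\infty]$ is the supremum of its affine minorants, with $\sup\emptyset=-\infty$. For $u=(u_2,\dots,u_n)$ with $u_i\in L^1(\mu_i)$, let
\[
c_n^u(x):=c(x)-\sum_{i=2}^n u_i(x_i),\qquad c_i^u(x_1,\dots,x_i):=\big(c_{i+1}^u(x_1,\dots,x_i,\cdot)\big)^{**}(x_i)\quad(i<n),
\]
and\footnote{To avoid questions of measurability, $\int c_1^u\D\mu_1$ denotes the supremum of $\int u_1\D\mu_1$ over all $u_1\in L^1(\mu_1)$ with $u_1\leq c_1^u$ a.e. This agrees with the usual integral whenever the latter is defined.}
\[
J(u):=\int c_1^u\D\mu_1+\sum_{i=2}^n\int u_i\D\mu_i,\qquad D(c):=\sup_u J(u).
\]
\end{defn}

The following result goes back to \cite[Proposition 4.4]{bhp} in the case $n=2$.

\begin{prop}[\cite{sester}, Proposition 2.1]\label{prop_sester}
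Let $\mu_1,\dots,\mu_n$ have finite first moments, and let $c:\R^n\to[0,\infty]$ be lower semi-continuous with $P(c)<\infty$. Then $P(c)=D(c)$.
\end{prop}

In \cite{sester} the moment assumption is implicit and enters through \cite[Theorem 1.1]{bhp}. The cost is there only required to satisfy $c\geq-K(1+\sum_i|x_i|)$. This is equivalent, since for integrable marginals adding $K(1+\sum_i|x_i|)$ to $c$ shifts both values by the same constant.

To see what changes without moments, call a finite measure $\nu$ on $\R$ \emph{right-heavy} if $\int y^+\D\nu=\infty$, and \emph{left-heavy} if $\int y^-\D\nu=\infty$. For every affine function $\ell$,
\begin{equation}\label{eq_slope}
\nu\text{ right-heavy},\quad h\in L^1(\nu),\quad \ell\leq h~~\nu\text{-a.e.}\qquad\Longrightarrow\qquad \ell\text{ is non-increasing},
\end{equation}
and symmetrically for left-heavy $\nu$. Suppose that $n=2$, that $c$ is bounded, and that $\mu_2$ is a Cauchy law. Then all affine minorants of $c(x,\cdot)-u_2$ are constant, so $c_1^u(x)=\inf_y\{c(x,y)-u_2(y)\}$ is the classical c-transform. The dual no longer sees the martingale constraint, and duality can only hold if the primal value does not see it either.

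\section{Main results}

The observation \eqref{eq_slope} suggests the following relaxation of $\cM$.

\begin{defn}
We denote by $\cR$ the set of all $\Q\in\Pi$ such that, for $i=1,\dots,n-1$,
\begin{align*}
\E_\Q[S_{i+1}\,|\,\cF_i]&\leq S_i\quad\text{a.s., unless $\mu_{i+1}$ is left-heavy},\\
\E_\Q[S_{i+1}\,|\,\cF_i]&\geq S_i\quad\text{a.s., unless $\mu_{i+1}$ is right-heavy}.
\end{align*}
\end{defn}

\begin{defn}
A \emph{gauge} is a concave non-decreasing function $\omega:[0,\infty)\to[1,\infty)$ with $\omega(t)/t\to0$ as $t\to\infty$. It defines the metric
\[
d_\omega(x,x'):=\one_{\{x\neq x'\}}\sum_{i=1}^n\omega(|x_i-x_i'|)
\]
on $\R^n$ and the distance $W_\omega(\Q,\Q'):=\inf\{\E[d_\omega(X,X')]~|~X\sim\Q,~X'\sim\Q'\}$. A cost $c$ is \emph{tame} if $c=f+g$ for Borel functions $f,g:\R^n\to\R$ such that
\[
|f(x)|\leq\sum_{i=1}^n a_i(x_i)\quad\text{and}\quad|g(x)-g(x')|\leq d_\omega(x,x')\qquad\text{for all }x,x'\in\R^n,
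\]
with some $a_i\in L^1(\mu_i)$ and some gauge $\omega$.
\end{defn}

Convergence in $W_\omega$ implies convergence in total variation. Bounded costs and globally H\"older continuous costs of exponent less than one are tame, whatever the marginals.

\begin{prop}\label{prop_dense}
Assume $\cM\neq\emptyset$. For every $\Q\in\cR$, every gauge $\omega$ and every $\eps>0$ there is $\Q'\in\cM$ with $W_\omega(\Q,\Q')<\eps$. The set $\cR$ is the closure of $\cM$, both weakly and in total variation.
\end{prop}

This leads to a duality that needs no moment assumption.

\begin{prop}\label{prop_tame}
Assume $\cM\neq\emptyset$, and let $c:\R^n\to[0,\infty)$ be lower semi-continuous and tame. Then
\[
P(c)=D(c)=\min_{\Q\in\cR}\E_\Q[c].
\]
\end{prop}

The conclusion does not extend to Lipschitz costs, not even for equal marginals or for marginals on $[0,\infty)$.

\begin{prop}\label{prop_lip}
Let $n=2$.
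\begin{itemize}
\item[(a)] Let $\mu_1=\mu_2$ be any symmetric law without first moment, and let
\[
c(x,y):=(|x|-|y|)^++\min\{|x+y|,1\}.
\]
Then $D(c)=0$, whereas $P(c)=\int\min\{2|x|,1\}\D\mu_1\in(0,1]$.
\item[(b)] Let $\mu_1=\sum_{j\geq0}2^{-j-1}\delta_{2^j}$ be the St.~Petersburg law, and let $\mu_2$ arise from $\mu_1$ by moving the atom at $1$ to $0$. Then there is a Lipschitz cost $c\geq0$ with $D(c)=0<P(c)<\infty$.
\end{itemize}
\end{prop}

Next we keep the full class of costs from Proposition~\ref{prop_sester} and ask which marginals can be allowed. For a finite measure $\nu$ we write $p_\nu(k):=\int(k-y)^+\D\nu(y)$ for its put prices. If $\cM\neq\emptyset$, then $p_{\mu_i}\leq p_{\mu_{i+1}}$ by Jensen's inequality.

\begin{defn}
The pair $(\mu_i,\mu_{i+1})$ is \emph{balanced} if $\mu_{i+1}$ is not left-heavy and
\[
\liminf_{k\to\infty}\big(p_{\mu_{i+1}}(k)-p_{\mu_i}(k)\big)=0,
\]
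or if this holds after both measures are reflected at the origin.
\end{defn}

\begin{prop}\label{prop_frontier}
Assume $\cM\neq\emptyset$ and consider the following statements.
\begin{itemize}
\item[(i)] The pair $(\mu_i,\mu_{i+1})$ is balanced for every $i=1,\dots,n-1$.
\item[(ii)] The set $\cM$ is weakly closed.
\item[(iii)] $P(c)=D(c)$ for every lower semi-continuous $c:\R^n\to[0,\infty]$ with $P(c)<\infty$.
\end{itemize}
Then (i)$\Rightarrow$(ii)$\Rightarrow$(iii). If the marginals are atomless, the three statements are equivalent.
\end{prop}

All proofs are given in Section~\ref{sec_proofs}.

\begin{rem}~
\begin{itemize}
\item[(a)] Let $\omega:[0,\infty)\to[0,\infty)$ be a concave modulus of continuity. Duality holds for all marginals with $\cM\neq\emptyset$ and all costs $c\geq0$ with modulus $\omega$ if and only if $\omega(t)/t\to0$ as $t\to\infty$. Indeed, in this case $1+\omega$ is a gauge. Otherwise $\omega(t)\geq\kappa t$ for some $\kappa>0$, and we can rescale the costs of Proposition~\ref{prop_lip}.
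\item[(b)] If $\mu_1$ has infinite support and $\mu_2,\dots,\mu_n$ are heavy on both sides, then $\cR=\Pi$, and $\cM\neq\emptyset$ by Lemma~\ref{lem_exist}. Thus every coupling becomes a local martingale after a change on an event of arbitrarily small probability, and for tame costs the MOT value is the classical multi-marginal transport value. For marginals on $[0,\infty)$ with infinite means, $\cR$ is the set of supermartingale couplings, which is studied for integrable marginals in \cite{ns}.
\item[(c)] One cannot replace $\cM$ by the couplings in $\cM$ with integrable increments. For the marginals of Proposition~\ref{prop_lip}(a), its proof shows that only the identity coupling would remain, and there would be a gap already for the bounded cost $\min\{|x+y|,1\}$.
\item[(d)] By dominated convergence, a pair is balanced if $\mu_{i+1}$ has at most one heavy tail and $S_{i+1}-S_i$ is integrable under some $\Q\in\cM$. Hence Proposition~\ref{prop_frontier} contains Proposition~\ref{prop_sester}. A pair is never balanced if $\mu_{i+1}$ has two heavy tails. The cost that we construct for (iii)$\Rightarrow$(i) takes the value $+\infty$, as Proposition~\ref{prop_sester} permits. We do not know whether this implication holds for all marginals with atoms.
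\end{itemize}
\end{rem}

\subsection{Discussion and relation to earlier work}

The closest work without moment assumptions concerns the feasibility of \eqref{eq_primal}. C\^ot\'e and Wang \cite[Lemma 1]{cw} observe that the convex order reduces to a monotone convex order when the larger law has one heavy tail, and is automatic when it has two. C\^ot\'e, Hu and Wang \cite{chw} prove that a reformulation of Strassen's theorem \cite{strassen} remains true on the line without first moments, and that it fails in higher dimensions. We therefore make no claim of novelty for the existence of couplings in Lemma~\ref{lem_exist}, which we derive in the form needed here. Proposition~\ref{prop_dense} goes beyond existence by identifying all limits of local martingale couplings, for any number of periods. To our knowledge this result and the duality statements above are new.

The known limitations of pointwise MOT duality are of a different kind. The gap in \cite[Example 8.1]{bnt} is caused by a lack of semi-continuity, and the examples in \cite{bhp,blo} concern dual optimizers. In Propositions~\ref{prop_lip} and~\ref{prop_frontier}, the cost satisfies every assumption of Proposition~\ref{prop_sester}. The gap arises because, by \eqref{eq_slope}, the biconjugate treats a heavy tail as a free source of drift. In the primal problem the mass in this tail has to be taken away from other paths, and a Lipschitz cost can already charge a positive price for doing so.

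\section{Proofs}\label{sec_proofs}

\subsection{Two bounds for the dual value}

The backward inductions in the next two lemmas are those of \cite{sester}, and the minimax argument follows \cite{bhp}.

\begin{lem}\label{lem_weak}
Fix $u$ and $\Q\in\Pi$ with $\E_\Q[c]<\infty$. Suppose that for every $i<n$ and $\Q$-a.e.\ $z=(x_1,\dots,x_i)$, the conditional law $\Q_z$ of $S_{i+1}$ has a finite mean $m(z)$, and that $\ell(x_i)\leq\ell(m(z))$ for every affine minorant $\ell$ of $c^u_{i+1}(z,\cdot)$. Then $J(u)\leq\E_\Q[c]$.
\end{lem}

\begin{proof}
The function $G_n:=c_n^u$ is $\Q$-integrable. Let $G_i(z):=\int G_{i+1}(z,y)\,\Q_z(\D y)$. If $c^u_{i+1}\leq G_{i+1}$ a.s., then for a.e.\ $z$ every affine minorant $\ell$ of $c^u_{i+1}(z,\cdot)$ satisfies
\[
\ell(x_i)\leq\ell(m(z))=\int\ell\D\Q_z\leq G_i(z).
\]
Hence $c^u_i\leq G_i$ a.s. By induction $\int c_1^u\D\mu_1\leq\E_\Q[G_n]$, which is the claim.
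\end{proof}

\begin{lem}\label{lem_relaxed}
For arbitrary marginals, $\cR$ is weakly compact, and $D(c)\geq\min_{\Q\in\cR}\E_\Q[c]$ for every lower semi-continuous $c\geq0$. Here $\min\emptyset=\infty$.
\end{lem}

\begin{proof}
Let $\cC$ be the convex cone, containing $0$, generated by the functions
\begin{align*}
&H(x_1,\dots,x_j)\,(x_{j+1}\wedge k-x_j)&&\text{for $\mu_{j+1}$ not left-heavy},\\
&H(x_1,\dots,x_j)\,(x_j-x_{j+1}\vee(-k))&&\text{for $\mu_{j+1}$ not right-heavy},
\end{align*}
where $k\in\N$ and $H\geq0$ is continuous with compact support. Every $\psi\in\cC$ is continuous and satisfies $|\psi(x)|\leq\sum_ia_i(x_i)$ with continuous $a_i\in L^1(\mu_i)$. So $\Q\mapsto\E_\Q[\psi]$ is finite and continuous on the weakly compact convex set $\Pi$. By monotone convergence in $k$,
\[
\cR=\{\Q\in\Pi~|~\E_\Q[\psi]\leq0\text{ for all }\psi\in\cC\},
\]
and therefore $\cR$ is compact.

Let first $c$ be bounded and continuous. The minimax theorem \cite{fan} gives
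\[
\min_{\Q\in\cR}\E_\Q[c]=\min_{\Q\in\Pi}\sup_{\psi\in\cC}\E_\Q[c+\psi]=\sup_{\psi\in\cC}\min_{\Q\in\Pi}\E_\Q[c+\psi].
\]
By the Kantorovich duality \cite{kellerer}, applied to the nonnegative continuous function $c+\psi+\sum_ia_i$, the last minimum is the supremum of $\sum_{i=1}^n\int u_i\D\mu_i$ over all $u_i\in L^1(\mu_i)$ with $\sum_iu_i(x_i)\leq c(x)+\psi(x)$ on $\R^n$. Fix such functions. Removing the truncations at $\pm k$ increases $\psi$, so there are real functions $\Delta_j$ for which
\[
u_1(x_1)+\sum_{j<i}\Delta_j(x_1,\dots,x_j)(x_{j+1}-x_j)\leq c_i^u(x_1,\dots,x_i)
\]
holds with $i=n$. For $i\geq2$ the left-hand side is affine in $x_i$. Evaluating this affine minorant at $x_{i-1}$ yields the inequality for $i-1$. Hence $u_1\leq c_1^u$ and $\sum_{i=1}^n\int u_i\D\mu_i\leq D(c)$.

A general $c$ is the increasing limit of bounded continuous costs. The minima over the compact set $\cR$ converge along this sequence, and $D$ is monotone in the cost.
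\end{proof}

Lemma~\ref{lem_weak} applies to every $\Q\in\cM$ of finite cost. Thus, for all lower semi-continuous $c\geq0$,
\begin{equation}\label{eq_chain}
\min_{\Q\in\cR}\E_\Q[c]\leq D(c)\leq P(c).
\end{equation}

\subsection{Proof of Propositions~\ref{prop_dense} and~\ref{prop_tame}}

Fix a gauge $\omega$. By concavity, $\omega$ is subadditive and $\omega(t)/t$ is non-increasing. We write points of $\R^i\times\R$ as $(z,y)$. The two marginals of a measure $\sigma$ on this space are $\sigma^Z$ and $\sigma^Y$, and its kernel given $z$ is $\sigma_z$. In the next two lemmas, $\pi$ is a probability measure on $\R^i\times\R$ with $\pi^Z=\lambda$ and $\pi^Y=\nu$, and $\eps>0$.

\begin{lem}\label{lem_compact}
If $\lambda$ has infinite support, then there is a coupling $\pi'$ of $\lambda$ and $\nu$ such that a.e.\ $\pi'_z$ has bounded support and $\sum_{j\leq i}\int\omega(|z_j|)\D|\pi-\pi'|<\eps$.
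\end{lem}

\begin{proof}
Up to a $\lambda$-null set, partition $\R^i$ into infinitely many bounded Borel sets $A_1,A_2,\dots$ of positive measure. For $R_l\geq1$ let
\[
\sigma_l:=\pi|_{A_l\times\{|y|>R_l\}}+R_l^{-1}\,\pi|_{A_l\times\{|y|\leq R_l\}},\qquad\sigma:=\sum_l\sigma_l.
\]
The mass $s_l$ of $\sigma_l$ is positive and tends to $0$ as $R_l\to\infty$. Cut $\sigma^Y$, in the order of increasing $|y|$ and splitting atoms if necessary, into measures $\eta_1,\eta_2,\dots$ of masses $s_1,s_2,\dots$. Each $\eta_l$ has bounded support, because the later pieces have positive mass. Hence
\[
\pi':=\pi-\sigma+\sum_ls_l^{-1}\,\sigma_l^Z\otimes\eta_l
\]
is a coupling of $\lambda$ and $\nu$ whose kernels have bounded support. Since $|\pi-\pi'|(A_l\times\R)\leq2s_l$ and $A_l$ is bounded, the estimate holds if the $R_l$ are large enough.
\end{proof}

The following lemma is the main step. Much as in Riemann's rearrangement theorem, we use a divergent tail to correct one block at a time, and we pass the resulting error on to later blocks.

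\begin{lem}\label{lem_drift}
Suppose that a.e.\ $\pi_z$ has a finite mean $m(z)$ and that $\nu$ is right-heavy. If $\nu$ is not left-heavy, suppose also that $m(z)\leq z_i$ a.e. Then there is a coupling $\pi'$ of $\lambda$ and $\nu$ such that a.e.\ $\pi'_z$ has mean $z_i$ and $\int\omega(|y|)\D|\pi-\pi'|<\eps$.
\end{lem}

\begin{proof}
Up to a null set, partition $\R^i$ into Borel sets $A_1,A_2,\dots$ on each of which $|z_i|+\int|y|\D\pi_z$ is essentially bounded. Call a coupling of $\lambda$ and $\nu$ \emph{admissible} if it has this boundedness property for the same partition and satisfies the hypotheses of the lemma.

Consider an admissible coupling, again denoted by $\pi$, and an index $l$. Let $M\geq1$ be a bound on $A_l$, and put
\[
A:=\{z\in A_l~|~m(z)<z_i\},\qquad U:=\bigcup_{j>l}A_j.
\]
If $\lambda(A)>0$, we correct the means on $A$ as follows. The first $l$ blocks carry a finite first moment, so $\int_{U\times\R}y^+\D\pi=\infty$. Given $R\geq2M$, we can therefore choose $R'<\infty$ such that $\tau:=\pi|_{U\times[R,R']}$ satisfies $\int y\D\tau\geq2M$. Let $w$ be the mass of $\tau$, let $\eta:=\tau^Y/w$, and let $b\in[R,R']$ be the mean of $\eta$. Then $wb\geq2M$. Define
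\[
t(z):=\one_A(z)\,\frac{z_i-m(z)}{b-m(z)},\qquad s:=\int t\D\lambda,\qquad\kappa:=\frac1s\int t(z)\,\pi_z\,\lambda(\D z).
\]
We have $0\leq t\leq2M/b\leq1$ and $s\leq2M/b\leq w$, and $\kappa$ is a probability measure with $\int|y|\D\kappa\leq M$. Consequently
\[
\widetilde\pi:=\pi+t(z)\,\lambda(\D z)\,(\eta-\pi_z)(\D y)+\frac sw\big(\tau^Z\otimes\kappa-\tau\big)
\]
is a nonnegative measure. Its first marginal is $\lambda$, and its second marginal is $\nu+s(\eta-\kappa)+s(\kappa-\eta)=\nu$.

On $A$ the new kernel is $(1-t)\pi_z+t\eta$. It has mean $z_i$ and first absolute moment at most $M+R'$. On $U$, some mass in $[R,R']$ is replaced by the same amount of mass distributed according to $\kappa$. As $R\geq M$, this increases neither the mean nor the first absolute moment. All other kernels are unchanged, so $\widetilde\pi$ is admissible. By Jensen's inequality,
\[
\int\omega(|y|)\D|\pi-\widetilde\pi|\leq2s\big(\omega(b)+\omega(M)\big)\leq8M\,\frac{\omega(b)}{b}\leq8M\,\frac{\omega(R)}{R},
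\]
which is arbitrarily small for large $R$.

If $\{z\in A_l~|~m(z)>z_i\}$ is not null, then $\nu$ is left-heavy, and we next apply the reflected operation to this set. Afterwards the mean is $z_i$ a.e.\ on $A_l$, and the blocks $A_1,\dots,A_{l-1}$ have not been touched.

Carry this out for $l=1,2,\dots$, with a weighted variation of at most $\eps2^{-l-1}$ at stage $l$. Since $\omega\geq1$, the couplings converge in total variation to a coupling $\pi'$, which satisfies the required estimate. The restriction to $A_l\times\R$ does not change after stage $l$, so a.e.\ $\pi'_z$ has mean $z_i$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_dense}]
The assumption $\cM\neq\emptyset$ has two consequences. First, by Jensen's inequality, if $\mu_i$ is right-heavy or left-heavy, then so are all later marginals. Second, if $\mu_{i+1}$ has no first moment, then one of $\mu_1,\dots,\mu_i$ has infinite support. Otherwise $\cF_i$ would be finite up to null sets, and conditional integrability would imply integrability.

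We shall use the following estimate. Let $\Q^{(r)}$ be the law of $(S_1,\dots,S_r)$ under $\Q\in\Pi$, and let $\emptyset\neq N\subset\{1,\dots,r\}$. Let $0\leq\Sigma\leq\Q^{(r)}$ and $\Sigma'\geq0$ have the same one-dimensional marginals and the same joint marginal in the coordinates outside $N$. Then there is $\Q'\in\Pi$ with
\begin{equation}\label{eq_replace}
\Q'^{(r)}=\Q^{(r)}-\Sigma+\Sigma'\qquad\text{and}\qquad W_\omega(\Q,\Q')\leq2n\sum_{j\in N}\int\omega(|x_j|)\D\Sigma.
\end{equation}
Indeed, leave $\Q^{(r)}-\Sigma$ in place, couple $\Sigma$ with $\Sigma'$ so that only the coordinates in $N$ move, and keep the coordinates after $r$ unchanged. Then use $\omega(|x_j-x_j'|)\leq\omega(|x_j|)+\omega(|x_j'|)$ and $\omega(0)\leq\omega(|x_j|)$ for $j\in N$.

By the triangle inequality for $W_\omega$, it suffices to prove the following claim and to apply it for $i=1,\dots,n-1$ in turn: every $\Q\in\cR$ can be approximated in $W_\omega$ by measures $\Q'\in\cR$ such that $\Q'^{(i)}=\Q^{(i)}$ and the conditional law of $S_{i+1}$ given $\cF_i$ has mean $S_i$. Put $\pi:=\Q^{(i+1)}$. If $\mu_{i+1}$ has a first moment, take $\Q'=\Q$.

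\emph{Two heavy tails.} If $\mu_{i+1}$ is heavy on both sides, then $\cR$ imposes no condition on the steps from $i$ onwards, and $\Q^{(i)}$ has infinite support. We apply Lemma~\ref{lem_compact} and then Lemma~\ref{lem_drift}. Each time we use \eqref{eq_replace} with $r=i+1$, $\Sigma=(\pi-\pi')^+$ and $\Sigma'=(\pi'-\pi)^+$, first for $N=\{1,\dots,i\}$ and then for $N=\{i+1\}$. This proves the claim.

\emph{One heavy tail.} By symmetry, let $\mu_{i+1}$ be right-heavy but not left-heavy. Let $r\geq i+1$ be the last index for which $\mu_r$ is not left-heavy. Then $\cR$ imposes the supermartingale inequality on the steps $i,\dots,r-1$, and nothing on later steps. In particular, the kernels of $\pi$ are integrable with mean at most $z_i$. Take $\pi'$ from Lemma~\ref{lem_drift}, and put $\sigma:=(\pi-\pi')^+$ and $\sigma':=(\pi'-\pi)^+$. These measures have the same $z$-marginal and the same $y$-marginal.

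Let $L_{z,y}$ be the conditional law of $(S_{i+2},\dots,S_r)$ given $\cF_{i+1}$ under $\Q$; it is trivial if $r=i+1$. Let $\overline L_y$ be its average over the conditional law of $z$ given $y$ under $\sigma$. The measures
\[
\Sigma:=\sigma\otimes L\qquad\text{and}\qquad\Sigma':=\sigma'\otimes\overline L
\]
have the same marginal in $z$ and the same marginal in $(x_{i+1},\dots,x_r)$. Let $\Q'$ be given by \eqref{eq_replace} with $N=\{i+1,\dots,r\}$. Then $\Q'^{(i+1)}=\pi'$.

To check that $\Q'\in\cR$, let $i<j<r$, and let $H(x_1,\dots,x_j)\geq0$ be a bounded Borel function that vanishes for large $|x_j|$. The integral of $H\cdot(x_{j+1}-x_j)$ is nonpositive under $\Sigma$ and under $\Q^{(r)}-\Sigma$, since both have bounded $\cF_{i+1}$-measurable densities with respect to $\Q^{(r)}$. Under $\Sigma'$, the variable $z$ is conditionally independent of the later coordinates given $x_{i+1}$. Integrating out $z$ turns $H$ into a function of the same kind that depends only on $(x_{i+1},\dots,x_j)$. For such a function the integrals under $\Sigma'$ and $\Sigma$ agree. Hence step $j$ is a supermartingale step under $\Q'$.

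It remains to bound the distance. For $j\in N$ the supermartingale property gives
\[
\E_\Q\big[|S_j|\,\big|\,\cF_{i+1}\big]\leq|S_{i+1}|+2T_j,\qquad T_j:=\E_\Q[S_j^-\,|\,\cF_{i+1}]\in L^1(\pi).
\]
By Jensen's inequality and subadditivity,
\[
\int\omega(|x_j|)\D\Sigma\leq\int\omega(|y|)\D\sigma+\int\omega(2T_j)\D\sigma.
\]
The first term is less than $\eps$. The second tends to $0$ with $\eps$, because $\omega(2T_j)$ is a fixed $\pi$-integrable function and $\sigma\leq\pi$ has mass less than $\eps$. This proves the claim.

The statement about closures follows, since $\cM\subset\cR$ and $\cR$ is weakly closed.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_tame}]
Let $\Q\in\cR$ have finite cost. By Proposition~\ref{prop_dense} there are $X\sim\Q$ and $X'\sim\Q'\in\cM$ with $\E[d_\omega(X,X')]<\eps$. The event $\{X\neq X'\}$ has probability less than $\eps$, and
\[
\E|c(X)-c(X')|\leq\eps+\sum_{i=1}^n\E\Big[\big(|a_i(X_i)|+|a_i(X_i')|\big)\one_{\{X\neq X'\}}\Big].
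\]
The right-hand side tends to $0$ with $\eps$, because $X_i$ and $X_i'$ have the fixed law $\mu_i$. Thus $P(c)\leq\E_\Q[c]$, and \eqref{eq_chain} completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop_lip}}

We write $(X,Y):=(S_1,S_2)$ and $u=u_2$. In both parts, the choice $u=0$ shows $D(c)\geq0$.

(a) Since $c(x,\cdot)$ is bounded and $\mu_2$ is heavy on both sides, \eqref{eq_slope} shows that every affine minorant of $c(x,\cdot)-u$ is constant. Hence $c_1^u(x)\leq c(x,-x)-u(-x)=-u(-x)$, and $J(u)\leq0$ by symmetry.

Now let $\Q\in\cM$ have finite cost. We use a truncation argument in the spirit of \cite{simons}. The variable $|X|\wedge k-|Y|\wedge k$ has mean zero, and its positive and negative parts increase to those of $|X|-|Y|$. Therefore
\[
\E_\Q\big[(|Y|-|X|)^+\big]=\E_\Q\big[(|X|-|Y|)^+\big]<\infty.
\]
Let $\varphi(t):=\sqrt{1+t^2}$. The variables $\varphi(|Y|\wedge k)-\varphi(|X|\wedge k)$ have mean zero and are dominated by $\big||Y|-|X|\big|$. So $\varphi(Y)-\varphi(X)$ is integrable with mean zero. As $\varphi$ is strictly convex, the conditional Jensen inequality forces $Y=X$ a.s. The identity coupling has the stated cost.

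(b) Let $O:=\{2,8,32,\dots\}$ and $V:=\{4,16,64,\dots\}$. Let $c$ be the distance, in the maximum norm, to the set
\[
\Gamma:=\{(1,0)\}\cup\{(1,x),(x,x)~|~x\in O\}\cup\{(x,0),(x,x),(x,4x)~|~x\in V\}.
\]
For $x\in O\cup V$ we have $c_1^u(x)\leq c(x,x)-u(x)=-u(x)$. An affine minorant $\ell$ of $c(1,\cdot)-u$ satisfies $\ell\leq-u$ on $O$, and $\mu_2|_O$ is right-heavy. By \eqref{eq_slope}, $\ell(1)\leq\ell(0)\leq-u(0)$. Thus $c_1^u(1)\leq-u(0)$, and summing gives $J(u)\leq0$.

Consider the kernel that fixes the points of $O$ and sends $x\in V\cup\{1\}$ to $4x$ with probability $1/4$, and to $0$ otherwise. It defines an element of $\cM$ concentrated on $\Gamma\cup\{(1,4)\}$, so $P(c)<\infty$.

For the lower bound, note that all coordinates of points in $\Gamma$ are $0$ or powers of $2$. Hence $c(x,y)\geq x/2$ if $x\in O$ and $y\neq x$ lies in the support of $\mu_2$. Also $c(1,y)\geq y/8$ for $y\in V$, since a point of $\Gamma$ with second coordinate $y$ has first coordinate at least $\max\{4,y/4\}$. Let $\Q\in\cM$. For $y\in O$, the equality $\mu_1(\{y\})=\mu_2(\{y\})$ gives $\Q(X=1,Y=y)\leq\Q(X=y,Y\neq y)$. Therefore
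\[
\frac12=\E_\Q\big[Y\one_{\{X=1\}}\big]\leq\E_\Q\big[Y\one_{\{X=1,\,Y\in V\}}\big]+\E_\Q\big[X\one_{\{X\in O,\,Y\neq X\}}\big]\leq8\,\E_\Q[c],
\]
and $P(c)\geq1/16$.\qed

\subsection{Proof of Proposition~\ref{prop_frontier}}

A \emph{martingale coupling} of two finite measures on $\R$ of equal mass is a coupling whose kernel at $x$ has mean $x$ for a.e.\ $x$. For the next lemma compare \cite{chw}.

\begin{lem}\label{lem_exist}
Let $\alpha,\beta$ be finite measures on $\R$ of equal mass, with $\beta$ right-heavy. They admit a martingale coupling in each of the following cases:
\begin{itemize}
\item[(a)] $\beta$ is left-heavy and $\alpha$ has infinite support;
\item[(b)] $p_\alpha\leq p_\beta<\infty$.
\end{itemize}
\end{lem}

\begin{proof}
We may assume that the mass is one. In case (a), apply Lemmas~\ref{lem_compact} and~\ref{lem_drift} to $\alpha\otimes\beta$.

In case (b), consider the dual for the marginals $\alpha,\beta$ and the cost $0$. Let $u\in L^1(\beta)$. By \eqref{eq_slope}, the function $\varphi_K:=(-u)^{**}\vee(-K)$ is real-valued, convex, non-increasing and bounded below. It is thus a constant plus a mixture of the functions $(k-\cdot)^+$, and so
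\[
\int(-u)^{**}\D\alpha\leq\int\varphi_K\D\alpha\leq\int\varphi_K\D\beta\leq\int(-u)\vee(-K)\D\beta.
\]
Letting $K\to\infty$ gives $D(0)\leq0$. By Lemma~\ref{lem_relaxed} the set $\cR$ is not empty, and Lemma~\ref{lem_drift} applies to any of its elements.
\end{proof}

We now split an unbalanced pair so that one part has a heavy tail of its own, while the other part allows both a martingale and a strictly negative drift.

\begin{lem}\label{lem_split}
Let $\mu,\nu$ be atomless probability measures with $\nu$ right-heavy. Assume that either $\nu$ is left-heavy, or $p_\mu\leq p_\nu<\infty$ and $\liminf_{k\to\infty}(p_\nu-p_\mu)(k)>0$. Then there are Borel sets $A,E,B,F$ with $A\cap E=B\cap F=\emptyset$, and couplings $\pi^0,\pi^1$ of $\mu$ and $\nu$, such that:
\begin{itemize}
\item[(a)] $A$ is bounded, $\mu(A)>0$, $\mu(E)=\nu(F)$, $\nu|_F$ is right-heavy, and $\nu|_B$ is not left-heavy;
\item[(b)] both couplings send $E$ into $F$ and $A$ into $B$;
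\item[(c)] $\pi^1$ is a martingale coupling, while the mean of $\pi^0_x$ equals $x$ for a.e.\ $x\notin A$, and is finite and smaller than $x$ for a.e.\ $x\in A$.
\end{itemize}
\end{lem}

\begin{proof}
\emph{Two heavy tails.} Cut both half-lines into bounded intervals on each of which $\int|y|\D\nu\geq1$, and let $F$ be the union of every second interval. Then $\nu|_F$ and $\nu|_{F^c}$ are heavy on both sides. Choose $E$ with $\mu(E)=\nu(F)$, and $R$ with $\mu([-R,R]\setminus E)>0$. Choose bounded sets $B_-\subset(-\infty,-R)\setminus F$ and $B_+\subset(R,\infty)\setminus F$ of positive $\nu$-measure. Let $\eta_\pm$ be the normalized restrictions of $\nu$ to these sets, and put $B:=B_-\cup B_+$. Finally choose $A\subset[-R,R]\setminus E$ with $0<\mu(A)<\min\{\nu(B_-),\nu(B_+)\}$.

For $x\in A$, let $\pi^0_x:=\eta_-$, and let $\pi^1_x$ be the mixture of $\eta_-$ and $\eta_+$ with mean $x$. In both cases the mass used is dominated by $\nu|_B$, and what is left of $\nu|_{F^c}$ is heavy on both sides. By Lemma~\ref{lem_exist}(a), there are martingale couplings of $\mu|_{E^c\setminus A}$ with this remainder and of $\mu|_E$ with $\nu|_F$. They complete $\pi^0$ and $\pi^1$.

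\emph{One heavy tail.} The inequality $p_\mu\leq p_\nu$ reads $\int y\wedge k\D\nu\leq\int x\wedge k\D\mu$, so $\mu$ is right-heavy. Choose $k_0,\delta>0$ with $p_\nu-p_\mu\geq\delta$ on $[k_0,\infty)$. For $j\geq0$ put $k_j:=k_0+j\delta$, $I_j:=[k_j,k_{j+1})$ and $w_j:=\mu(I_j)$, and let
\[
\alpha_l:=\mu|_{(-\infty,k_0)}+\sum_{j\geq l}w_j\delta_{k_j}.
\]
We construct disjoint Borel sets $F_0,F_1,\dots$ such that, with $\beta_l$ denoting the restriction of $\nu$ to the complement of $\bigcup_{j<l}F_j$,
\begin{equation}\label{eq_shadow}
\nu(F_l)=w_l,\qquad\int_{F_l}y\D\nu=w_lk_l,\qquad p_{\alpha_l}\leq p_{\beta_l}\qquad\text{for all }l\geq0.
\end{equation}
These are successive shadows of atoms in the sense of \cite{bj}. The inequality holds for $l=0$, because $p_{\alpha_0}=p_\mu$ on $(-\infty,k_0]$ and $p_{\alpha_0}\leq p_\mu+\delta$ everywhere.

Suppose that $F_0,\dots,F_{l-1}$ have been chosen and that $p_{\alpha_l}\leq p_{\beta_l}$. If $w_l=0$, take $F_l=\emptyset$. Otherwise, since $\beta_l$ is still right-heavy, Lemma~\ref{lem_exist}(b) gives a martingale coupling of $\alpha_l$ and $\beta_l$. It sends the atom at $k_l$ to a measure $\eta\leq\beta_l$ with mass $w_l$ and first moment $w_lk_l$. By Jensen's inequality, $p_{\alpha_{l+1}}\leq p_{\beta_l-\eta}$.

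Let $q$ be the quantile function of $\beta_l$. The integral $\int_s^{s+w_l}q$ is continuous in $s\in[0,\beta_l(\R)-w_l)$. It is at most $w_lk_l$ at $s=0$ and tends to infinity at the right endpoint. As $\beta_l$ is atomless, there is therefore an interval $I$, bounded above, such that $\beta_l|_I$ has the same mass and first moment as $\eta$. The signed measure $\eta-\beta_l|_I$ annihilates affine functions, is nonpositive on $I$, and is nonnegative outside $I$. For each $k$ there is an affine function that lies above $(k-\cdot)^+$ on $I$ and below it outside $I$: take the chord, or a line of slope $-1$ if $I$ is unbounded. It follows that $p_{\beta_l|_I}\leq p_\eta$. With $F_l:=I\setminus\bigcup_{j<l}F_j$ we obtain $p_{\alpha_{l+1}}\leq p_{\beta_l-\eta}\leq p_{\beta_{l+1}}$. This proves \eqref{eq_shadow}.

Let $G$ be the complement of $\bigcup_jF_j$. Letting $l\to\infty$ in \eqref{eq_shadow}, and using Jensen's inequality on each $F_j$, we get
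\begin{equation}\label{eq_pieces}
p_{\mu|_{(-\infty,k_0)}}\leq p_{\nu|_G},\qquad p_{\mu|_{I_j}}\leq p_{w_j\delta_{k_j}}\leq p_{\nu|_{F_j}}\quad(j\geq0).
\end{equation}
Since $\sum_jw_jk_j=\infty$, we can split the indices into two sets $N_1,N_2$ on each of which this series diverges. Pick $l\in N_2$ with $w_l>0$, and put
\[
E:=\bigcup_{j\in N_1}I_j,\qquad F:=\bigcup_{j\in N_1}F_j,\qquad A:=I_l,\qquad B:=F^c.
\]
By \eqref{eq_pieces}, Lemma~\ref{lem_exist}(b) gives a martingale coupling for each of the pairs
\[
(\mu|_E,\nu|_F),\qquad(\mu|_{E^c},\nu|_{F^c}),\qquad(\mu|_{E^c\setminus A},\nu|_{F^c\setminus F_l}).
\]
Let $\pi^1$ be the sum of the first two. Let $\pi^0$ be the sum of the first, the third, and $w_l^{-1}\mu|_A\otimes\nu|_{F_l}$. On $A$ the mean of $\pi^0_x$ is $k_l$, which is smaller than $x$ for a.e.\ $x\in A$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_frontier}]
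(i)$\Rightarrow$(ii). Let $\Q\in\cR$ and fix $i$. By symmetry we may assume that the pair $(\mu_i,\mu_{i+1})$ is balanced without reflection. Then step $i$ is a supermartingale step, and by Jensen's inequality
\[
\xi_k:=S_i\wedge k-\E_\Q[S_{i+1}\wedge k\,|\,\cF_i]\geq0.
\]
We have $\E_\Q[\xi_k]=p_{\mu_{i+1}}(k)-p_{\mu_i}(k)$, and $\xi_k\to S_i-\E_\Q[S_{i+1}|\cF_i]$ as $k\to\infty$. By Fatou's lemma this limit vanishes. Hence $\cM=\cR$, which is compact.

(ii)$\Rightarrow$(iii). Proposition~\ref{prop_dense} gives $\cM=\cR$, and the claim follows from \eqref{eq_chain}.

(iii)$\Rightarrow$(i) for atomless marginals. Suppose that $(\mu,\nu):=(\mu_i,\mu_{i+1})$ is not balanced. Then $\nu$ has no first moment, and after reflecting all marginals we may assume that it is right-heavy. Take the sets and couplings of Lemma~\ref{lem_split}.

\emph{The cost.} Define $\gamma:\R^2\to[0,\infty]$ by
\[
\gamma(x,y):=\begin{cases}\infty&\text{if }x\in E,~y\notin F,\text{ or if }x\in A,~y\notin B\cup F,\\ \big(y^-+y\,\one_A(x)\big)\one_B(y)&\text{otherwise.}\end{cases}
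\]
By Lusin's theorem there are increasing compact sets $K_l$, $l\geq1$, with $\mu(K_l^c)\leq2^{-l}$, on which $\one_A$ and $\one_E$ are continuous. The function $a:=\sum_l\one_{K_l^c}$ is lower semi-continuous, has finite $\mu$-integral, and satisfies $\{a<l\}\subset K_l$. Define $K_l'$ and $b$ in the same way for $\nu$, $B$ and $F$, and let
\[
c(x):=\gamma(x_i,x_{i+1})+a(x_i)+b(x_{i+1}).
\]
As a subset of the $(x_i,x_{i+1})$-plane, each sublevel set of $c$ lies in some $K_l\times K_l'$, and there $c$ is lower semi-continuous. So the sublevel sets are closed, and $c$ is lower semi-continuous.

\emph{The primal value.} We extend $\pi^0$ and $\pi^1$ to $\Q^0,\Q^1\in\Pi$. The law of the first $i$ coordinates is taken from an element of $\cM$, and step $i$ uses the kernel of $\pi^0$ or $\pi^1$. Each step $j>i$ uses the kernel $\rho^j_{x_j}$ of a martingale coupling of $\mu_j$ and $\mu_{j+1}$, which exists by Lemma~\ref{lem_exist}. Then $\Q^1\in\cM$.

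Let $\Q\in\Pi$ satisfy $c<\infty$ a.s., as $\Q^0$ and $\Q^1$ do. Since $\mu(E)=\nu(F)$, the events $\{S_i\in E\}$ and $\{S_{i+1}\in F\}$ coincide a.s. Hence $S_{i+1}\in B$ a.s.\ on $\{S_i\in A\}$, and
\[
\E_\Q[c]=C+\E_\Q\big[S_{i+1}\one_A(S_i)\big],\qquad C:=\int_By^-\D\nu+\int a\D\mu+\int b\D\nu<\infty.
\]
The variable $S_{i+1}\one_A(S_i)$ has an integrable negative part, so we may condition on $\cF_i$. This gives
\begin{equation}\label{eq_gap}
\E_{\Q^0}[c]<C+\int_Ax\D\mu=P(c)<\infty.
\end{equation}

\emph{The dual value.} Fix $u$. Set $v_n:=h_n:=-u_n$ and, for $j=n-1,\dots,i+1$,
\[
v_j:=v_{j+1}^{**}-u_j,\qquad h_j(x):=\int h_{j+1}\D\rho^j_x-u_j(x).
\]
Each $h_j$ is $\mu_j$-integrable, and $v_j\leq h_j$ holds $\mu_j$-a.e., by the same induction as in Lemma~\ref{lem_weak}. Since $c$ does not depend on the coordinates after $i+1$, we have
\[
c_{i+1}^u=c-\sum_{j=2}^iu_j(x_j)+v_{i+1}(x_{i+1})\qquad\text{wherever }c<\infty.
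\]
Let $z=(x_1,\dots,x_i)$ satisfy $x_i\in A$ and $a(x_i)<\infty$. As $\gamma$ vanishes on $A\times F$, the function $c_{i+1}^u(z,\cdot)$ is bounded above by a constant plus $b+h_{i+1}$, $\nu$-a.e.\ on $F$. By \eqref{eq_slope} for $\nu|_F$, all its affine minorants are non-increasing. Together with Lemma~\ref{lem_split}(c), this shows that $\Q^0$ satisfies the hypothesis of Lemma~\ref{lem_weak}. As $u$ was arbitrary, \eqref{eq_gap} yields
\[
D(c)\leq\E_{\Q^0}[c]<P(c)<\infty,
\]
so (iii) fails.
\end{proof}

\end{document}
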